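# TWO RANDOMIZED MINIMAX-TYPE METHODS WITH ITERATES OF FINITE LENGTH FOR SYSTEMS OF NONLINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## 1. THE EXTREMUM PROBLEMS

Consider a finite system

$$f_i(x)=0,\ i\in K,\qquad p_i(x)=0,\ i\in L, \tag{1.1}$$

in which the $f_i$ are continuously differentiable on the Euclidean space $E_n$ and the $p_i$ are affine. Write $h_i$, $i\in I=K\cup L$, for all these functions, and put

$$\alpha(x)=\max_i h_i(x),\qquad \beta(x)=\max_i|h_i(x)|,\qquad \Omega=\{x\mid h_i(x)\ge0,\ i\in I\}.$$

Hrouda [1] associates two problems with (1.1):

**A.** minimize $\alpha$ on $\Omega$;

**B.** minimize $\beta$ on $E_n$.

For each he constructs a relaxation sequence (a feasible sequence with decreasing values), using Zoutendijk's feasible directions [2]. His Theorems 1 and 3 say that, if the level set is bounded, *some cluster point* of the sequence is stationary.

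Other feasible-direction methods make every cluster point stationary; see [3] and, for a recent example, [4]. A much stronger property is the finiteness of the length

$$\ell(\{x^k\})=\sum_{k\ge1}\|x^k-x^{k-1}\|,$$

which forces the whole sequence to converge. It is known under a Łojasiewicz-type inequality: for analytic costs [5], and for definable constrained and composite problems, including minimax problems [6], [7]. It is also known for steepest descent curves of quasiconvex functions [8]. For general smooth functions, even a bounded gradient trajectory can fail to converge [5].

We show that finite length can be obtained without any such structure, provided that the method makes random choices. The level set is assumed bounded, as in [1].

- For problem B we construct a relaxation sequence of finite expected length. It converges almost surely to a minimizer of $\beta$, hence to a root if one exists (Theorem 2).
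- For problem A we construct a sequence of finite expected length that converges almost surely to an A-stationary point. Under a weak regularity condition it can be made a relaxation sequence, converging to a minimizer (Theorem 1). For methods using pointwise evaluations, this condition cannot simply be omitted (Theorem 5).
- If the level set lies within a known distance $R$ of the initial point, and a bound for the gradients on that ball is known, the expected length is at most $42nR$, whatever the system. The order $n$ is optimal for methods using pointwise evaluations (Theorem 3).
- For $n\ge3$ no deterministic method guarantees both a stationary cluster point and finite length, even with exact line searches (Theorem 4).

To our knowledge these statements on length are new. Our methods differ from those of [1]: they sample globally, and their cost is exponential in $n$.

The exclusion sets we use are those of Lipschitz optimization [9]. Mere convergence could be obtained from them by the familiar device of following the first surviving cell; the difficulty is the length. Following nested *convex* sets with small total movement is studied in [10], but our sets are arbitrary compact sets. We combine recursion on a tree with exponential weights, as is done for metrical task systems [11], [12], and use the resampling rule of [13].

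## 2. METHOD FOR PROBLEM A

**2.1. Definitions and auxiliary results.** Following [1], call $s$ an *A-direction* of $x\in\Omega$ if

- $\nabla h_i(x)^Ts<0$ whenever $h_i(x)=\alpha(x)$,
- $\nabla f_i(x)^Ts>0$ whenever $f_i(x)=0$,
- $\nabla p_i^Ts\ge0$ whenever $p_i(x)=0$.

A point of $\Omega$ with no A-direction is *A-stationary*. Fix $x^0\in\Omega$, let $\varrho=\alpha(x^0)$, and put

$$\Omega_\varrho=\{x\in\Omega\mid\alpha(x)\le\varrho\},\qquad P=\{x\mid p_i(x)\ge0,\ i\in L\},$$

$$\Omega^+=\{x\in P\mid f_i(x)>0,\ i\in K\}.$$

The regularity condition mentioned above is

$$\Omega_\varrho\subset\overline{\Omega^+}. \tag{R}$$

**Remark 1.** Condition (R) holds if $K=\emptyset$. It also follows from the Mangasarian–Fromovitz condition, namely that at each point of $\Omega_\varrho$ some $s$ satisfies the last two of the three requirements above.

We write $B(c,R)$ for the closed ball with centre $c$ and radius $R$. The following lemma is the main tool.

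**Lemma 1.** *There is a randomized rule with the following property. Let $X_1\supset X_2\supset\cdots$ be a finite or infinite sequence of non-empty compact subsets of $B(y^0,R)$, not depending on the random choices. Having seen only $X_1,\dots,X_k$, the rule selects $y^k\in B(y^0,R)$ so that*

$$\operatorname{dist}(y^k,X_k)\le2^{-k}R,\qquad \mathbf E\,\ell(\{y^k\})\le41\,nR.$$

*Proof.* **The tree.** Put $r_j=2^{-j}R$. A node $v$ of depth $j$ has a compact cell $Q_v$ and a centre $c_v\in Q_v$, with $Q_v\subset B(c_v,r_j)$. The root has cell $B(y^0,R)$ and centre $y^0$.

The centres $c_u$ of the children of $v$ form a maximal subset of $Q_v$ with mutual distances greater than $r_{j+1}$, and $Q_u=Q_v\cap B(c_u,r_{j+1})$. These cells cover $Q_v$. Comparison of volumes shows that there are at most $5^n$ children.

Call $v$ *alive at time $k$* if $Q_v$ meets $X_k$, where $X_0=B(y^0,R)$. A living node has a living child.

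**The potential.** Let $a=24n\ln5$. For a node $v$ of depth $k$ that is alive at time $k$, put $\Phi_k(v)=ar_k$. For a living node $v$ of depth $j<k$ and its children $u$, define recursively

$$w_k(u)=\begin{cases}\exp\bigl(\Phi_k(u)/(4r_j)\bigr)&\text{if $u$ is alive at time $k$},\\0&\text{otherwise},\end{cases}$$

$$W_k(v)=\sum_uw_k(u),\qquad \Phi_k(v)=6r_j\ln W_k(v).$$

Since $6(n\ln5+a/8)=a$, induction towards the root gives

$$0\le\Phi_k(v)\le ar_j. \tag{2.1}$$

In particular $\Phi_k(v)\le\Phi_{k-1}(v)$ for nodes of depth $k-1$ alive at time $k$. A second induction gives $\Phi_k\le\Phi_{k-1}$ and $w_k\le w_{k-1}$ wherever both sides are defined.

**The rule.** To *grow a branch* from a living node at time $k$ means to descend to depth $k$, passing from each node $v$ to a child $u$ with probability $w_k(u)/W_k(v)$.

After time $k-1$ the rule holds a branch $v_0,\dots,v_{k-1}$, where $v_0$ is the root. At time $k$ it examines $j=0,\dots,k-2$ in turn and keeps $v_{j+1}$ with probability $w_k(v_{j+1})/w_{k-1}(v_{j+1})$. At the first rejection it discards the rest of the branch and grows a new one from $v_j$. If there is no rejection, it grows the branch from $v_{k-1}$. The centre of the last node is $y^k$. That node is alive, which proves the first assertion.

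**The estimate.** Let $v$ be alive at time $k$ and have depth $j\le k-1$. Suppose the old branch below $v$ has the law of a branch grown from $v$ at time $k-1$, and start the updating at $v$. We claim that the new branch has the law of a branch grown from $v$ at time $k$, and that the expected displacement $e(v)$ of the last centre satisfies

$$e(v)\le\Phi_{k-1}(v)-\Phi_k(v)+r_{k-1}. \tag{2.2}$$

For $j=k-1$ both claims are clear. Let $j<k-1$ and assume them for the living children of $v$. Write $w_u,W$ for the weights at time $k-1$ and $w'_u,W'$ for those at time $k$.

A child $u$ belongs to the old branch and is kept with probability $w'_u/W$. Conditioning on this does not alter the law of the old branch below $u$. A rejection at this depth has probability $1-W'/W$. Hence the new branch passes through $u$ with probability

$$\frac{w'_u}{W}+\Bigl(1-\frac{W'}W\Bigr)\frac{w'_u}{W'}=\frac{w'_u}{W'},$$

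and in either case its continuation has the required law.

A rejection causes a displacement of at most $\operatorname{diam}Q_v\le2r_j$. Using $w'\ln(w/w')\le w-w'$, we obtain

$$\begin{aligned}
e(v)&\le2r_j\Bigl(1-\frac{W'}W\Bigr)+\sum_{w'_u>0}\frac{w'_u}{W}\,4r_j\ln\frac{w_u}{w'_u}+r_{k-1}\\
&\le6r_j\Bigl(1-\frac{W'}W\Bigr)+r_{k-1}\le6r_j\ln\frac W{W'}+r_{k-1}.
\end{aligned}$$

This is (2.2).

By induction on $k$, the claims apply to the root at every time. Summing (2.2) and using (2.1) gives $\mathbf E\,\ell\le aR+2R\le41nR$. ∎

We now define the sets to be followed. Fix a non-random sequence $q^0=x^0,q^1,q^2,\dots$ in $P$ that is dense in $P$. Put

$$t_k=\min\{\alpha(q^j)\mid j\le k,\ q^j\in\Omega\},\qquad t_*=\lim t_k,\qquad Z=\{x\in\Omega\mid\alpha(x)\le t_*\},$$

$$H_k(x)=\max\{\alpha(x)-t_k,\ -f_i(x)\ (i\in K)\}.$$

For $R,\Lambda>0$, let $X_k(R,\Lambda)$ be the set of all $x\in P\cap B(x^0,R)$ such that

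$$H_k(q^j)\le\Lambda\|x-q^j\|\quad\text{for all } j\le k\text{ with }q^j\in B(x^0,R). \tag{2.3}$$

These compact sets decrease with $k$. Call the pair $(R,\Lambda)$ *adequate* if $\Omega_\varrho\subset B(x^0,R)$ and $\|\nabla h_i\|\le\Lambda$ on this ball for all $i$.

**Lemma 2.** *Let $\Omega_\varrho$ be bounded.*

a) *$Z$ is non-empty and consists of A-stationary points. Under* (R) *it is the set of minimizers of $\alpha$ on $\Omega$.*

b) *For every pair, $\bigcap_kX_k(R,\Lambda)\subset Z$.*

c) *For an adequate pair, $Z\subset X_k(R,\Lambda)$ for all $k$.*

*Proof.* a) The function $\alpha$ attains its minimum over $\Omega$ on the compact set $\Omega_\varrho$, and every minimizer lies in $Z$. Since $\Omega^+$ is relatively open in $P$, density gives $t_*\le\inf_{\Omega^+}\alpha$.

If $x\in Z$ had an A-direction $s$, then for small $\lambda>0$ we would have $x+\lambda s\in\Omega^+$ and $\alpha(x+\lambda s)<\alpha(x)\le t_*$ (this is Lemma 1 of [1]). That is impossible. Under (R) we have $\inf_{\Omega^+}\alpha=\min_\Omega\alpha$, so $t_*=\min_\Omega\alpha$.

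b) The set $P$ is convex and contains $x^0$, so the points $q^j$ lying in $B(x^0,R)$ are dense in $P\cap B(x^0,R)$. In (2.3) let first $k\to\infty$ and then $q^j\to x$. This yields $\alpha(x)\le t_*$ and $f_i(x)\ge0$ for $i\in K$.

c) The function $H_k$ is $\Lambda$-Lipschitz on the ball and non-positive on $Z\subset\Omega_\varrho$. ∎

**2.2. Algorithm.** Choose non-decreasing positive sequences $R_m\to\infty$ and $\Lambda_m\to\infty$, $m\ge0$. No knowledge of the system is needed for this. Put $y^0=x^0$. Iteration $k\ge1$ has three steps.

1. Evaluate the system at $q^k$. Let $m(k)$ be the least $m$ with $X_k(R_m,\Lambda_m)\ne\emptyset$.
2. Present this set to the rule of Lemma 1 and obtain $y^k$. For $k=1$, and whenever $m(k)$ changes, first start the rule afresh on $B(x^0,R_{m(k)})$.
3. Suppose the sequence $\{x^k\}$ has moved $\nu-1$ times so far. If some $q^j$, $j\le k$, satisfies
$$q^j\in\Omega,\qquad\alpha(q^j)<\alpha(x^{k-1}),\qquad\|q^j-y^k\|\le2^{-\nu-1}R_0, \tag{2.4}$$
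take the first such point as $x^k$. Otherwise put $x^k=x^{k-1}$.

The emptiness tests concern finitely many known linear and quadratic inequalities. They require no further evaluation of the system.

**Theorem 1.** *Let $\Omega_\varrho$ be bounded, and let $m^*$ be the first index for which $(R_m,\Lambda_m)$ is adequate. Then both $\{y^k\}$ and $\{x^k\}$ have expected length at most*

$$42\,n\,(R_0+\dots+R_{m^*}). \tag{2.5}$$

a) *Almost surely the whole sequence $\{y^k\}$ converges to an A-stationary point. Its terms need not lie in $\Omega$.*

b) *All $x^k$ lie in $\Omega$, and $\alpha$ strictly decreases at every move. If* (R) *holds, then almost surely $\{x^k\}$ converges to a minimizer of $\alpha$ on $\Omega$. This limit is A-stationary, and it is a root if* (1.1) *has one.*

*Proof.* The index $m^*$ exists because the gradients are bounded on bounded sets, provided the sequences are chosen as in Remark 2 below; in general its existence is part of the hypothesis. By Lemma 2, $m(k)\le m^*$. The numbers $m(k)$ are non-decreasing, and neither they nor the sets (2.3) depend on the random choices.

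Thus the iterations fall into finitely many blocks on which $m(k)$ is constant. By Lemma 1, the block with index $m$, preceded by the point $x^0$, has expected length at most $41nR_m$. Returning to $x^0$ from the end of a finite block costs at most $R_m$. The last block needs no return, so $\mathbf E\,\ell(\{y^k\})$ is at most (2.5) minus $R_0$. By (2.4) and the triangle inequality,

$$\ell(\{x^k\})\le\ell(\{y^k\})+2\sum_{\nu\ge1}2^{-\nu-1}R_0=\ell(\{y^k\})+R_0.$$

This proves (2.5).

Almost surely the length is finite, so $y^k$ tends to a point $\bar y$. In the last block the distance from $y^k$ to the decreasing compact sets $X_k$ tends to zero. Hence $\bar y\in\bigcap X_k\subset Z$, and a) follows.

Assume (R). If $\{x^k\}$ moves infinitely often, it tends to $\bar y$ by (2.4). Otherwise it ends at a point $\bar x$, and the tolerance in (2.4) is eventually a fixed number $\delta>0$. Suppose $\alpha(\bar x)>\alpha(\bar y)$. By (R), the set

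$$\{q\in\Omega^+\mid\alpha(q)<\alpha(\bar x),\ \|q-\bar y\|<\delta\}$$

is non-empty. It is relatively open in $P$, so it contains some $q^j$. This point satisfies (2.4) for large $k$, a contradiction. Thus $\bar x\in Z$.

Lemma 2 a) now gives b), because $\alpha\ge0$ on $\Omega$, with equality exactly at the roots. ∎

**Remark 2.** The conditions $R_m\to\infty$, $\Lambda_m\to\infty$ alone do not ensure an adequate pair, since the gradients may grow quickly with the radius. The choice of parameters must therefore be restricted in one of two ways.

- If a radius $R$ with $\Omega_\varrho\subset B(x^0,R)$ is known, take $R_m=R$ for all $m$ and $\Lambda_m\to\infty$.
- If nothing is known, let $(R_m,\Lambda_m)$ run through all pairs of positive integers, starting with $(1,1)$.

Both choices are covered by the proof, which uses only that some pair is adequate and that $R_m\ge R_0$; it does not use monotonicity or divergence. From now on one of these choices is understood. If an adequate pair $(R,\Lambda)$ is known and is used first, (2.5) becomes $42nR$.

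## 3. METHOD FOR PROBLEM B

A point $x$ is *B-stationary* if no $s$ satisfies $\pm\nabla h_i(x)^Ts<0$ for all indices and signs with $\pm h_i(x)=\beta(x)$. Every minimizer of $\beta$, that is, every Chebyshev solution of (1.1), is B-stationary.

In the definitions of $t_k$, $Z$, $X_k$ and adequacy, replace $\alpha$ by $\beta$ and both $P$ and $\Omega$ by $E_n$, and put $H_k=\beta-t_k$. Keep steps 1 and 2, with parameters as in Remark 2. Step 3 becomes

$$x^k=y^k\ \text{ if }\ \beta(y^k)<\beta(x^{k-1}),\qquad x^k=x^{k-1}\ \text{ otherwise}.$$

**Theorem 2.** *Let $\{x\mid\beta(x)\le\beta(x^0)\}$ be bounded. Then the expected length of $\{x^k\}$ is at most* (2.5). *Almost surely $\{x^k\}$ converges to a minimizer of $\beta$, which is a root if* (1.1) *has one.*

*If $(R_0,\Lambda_0)$ is adequate, then moreover*

$$\beta(x^k)-\min\beta\le\Lambda_0\,(3d_k+2^{-k}R_0), \tag{3.1}$$

*where $d_k$ is the greatest distance from a point of $B(x^0,R_0)$ to the set of those $q^j$, $j\le k$, that lie in this ball.*

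*Proof.* By density, $t_*=\min\beta$. Parts b) and c) of Lemma 2 keep their proofs. As in Theorem 1, $\{y^k\}$ satisfies (2.5) and tends almost surely to a minimizer.

Apart from repetitions, $\{x^k\}$ is a subsequence of $\{y^k\}$, so its length is no greater. Since $\beta(x^k)\le\beta(y^k)$, its limit is also a minimizer.

For (3.1), note that $t_k\le\min\beta+\Lambda_0d_k$. Applying (2.3) to the nearest sample point gives $\beta\le t_k+2\Lambda_0d_k$ on $X_k$. Finally, $\operatorname{dist}(y^k,X_k)\le2^{-k}R_0$. ∎

**Remark 3.** When the first pair is known to be adequate, it suffices to sample $B(x^0,R_0)$. Taking each $q^k$ as far as possible from its predecessors gives $d_k\le3R_0k^{-1/n}$, by comparison of volumes. Then (3.1) has the order $k^{-1/n}$ of ordinary Lipschitz global optimization [14].

## 4. LIMITS OF FURTHER IMPROVEMENT

**4.1. Methods and test equations.** In this section a *method* produces trial points $u^1,u^2,\dots$ and iterates $x^1,x^2,\dots$. At each trial point it learns the values and all derivatives of the functions. The points $x^i$ and $u^{i+1}$ are measurable functions of a random seed and of the first $i$ answers. A *deterministic* method has no seed. Iterates may be repeated, so the methods above are included.

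We use resisting oracles [14] and hidden descent paths, in the spirit of [15].

Fix $g_0(x)=\varphi_0(\|x\|)$, where $\varphi_0$ is smooth, equals $2$ on $[0,2]$, and satisfies $0<\varphi_0'\le\frac12$ on $(2,\infty)$. Let $\mathcal H$ consist of the $C^\infty$ functions $h\ge1$ such that

- $\|\nabla h\|\le1$ everywhere,
- $h=g_0$ outside $B(0,3)$,
- every zero of $\nabla h$ is a global minimizer.

Fix $x^0$ with $\|x^0\|=4$. For the single equation $h=0$, problems A and B coincide, and both kinds of stationarity mean $\nabla h=0$. The pair $(8,1)$ is adequate, so Theorem 2 gives expected length at most $336n$ on $\mathcal H$.

Call a method *successful* if, for every $h\in\mathcal H$, its iterates almost surely have a stationary cluster point. This asks only for the conclusion of the theorems of [1].

A *path* is a continuous map $\gamma$ of a non-degenerate compact interval into $E_n$. An *$r$-copy* of $\gamma$ is a smooth embedding $c$ of the same interval with $\|c(t)-\gamma(t)\|<r$ for all $t$. A *disc* is a smoothly embedded closed $n$-ball. We write $N_r$ for the open $r$-neighbourhood of a set or path.

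Besides tubular neighbourhoods, we need two standard facts.

- For $n\ge3$, every path has an $r$-copy for every $r>0$ [19, Ch. 2].
- Any two discs in an open ball are carried onto each other by a diffeomorphism with compact support in that ball [20], [19, Ch. 8].

**Lemma 3.** *Let the nodes $\sigma$ of a finite rooted tree carry connected finite unions of segments $S_\sigma$, each contained in that of its parent. Then there are paths $\gamma_\sigma$ in $S_\sigma$, each a restriction of the path of its parent.*

*Proof.* Choose the paths at the leaves arbitrarily. At any other node $\sigma$, concatenate the paths of the children, joining them inside $S_\sigma$ and shifting the parameter intervals accordingly. ∎

A *state* is a triple $(g,D,C)$ of the following form. The function is $g=\varphi(\|\Psi\|)$, where $\Psi$ is a diffeomorphism of $E_n$ and $\varphi$ is smooth, constant on some $[0,\rho]$ with $\rho>0$, and has positive derivative on $(\rho,\infty)$. The disc is $D=\{\|\Psi\|\le\rho\}$, and $C$ is compact with $D\subset\operatorname{int}C$. Thus $D$ is both the set of minimizers and the set of stationary points of $g$.

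**Lemma 4.** *Let $n\ge3$. Let $(g,D,C)$ be a state, $c$ an $r$-copy of $\gamma$ lying in $\operatorname{int}D$, and $O$ a neighbourhood of $c$. For any integers $N,i\ge1$ there are $N$ states $(g',D',C')$ such that:*

- *the sets $C'$ are pairwise disjoint and lie in $O\cap\operatorname{int}D\cap N_r(\gamma)$;*
- *each $\operatorname{int}D'$ contains an $r$-copy of $\gamma$;*
- *$g'=g$ outside $C$, and $g'-g$ and its derivatives up to order $i$ have norm at most $2^{-i-1}$.*

*Proof.* Let $J$ be the parameter interval. Extend $c$ slightly and take a tubular neighbourhood

$$\Theta:J'\times V\to O\cap\operatorname{int}D\cap N_r(\gamma),$$

where $J'\supset J$ is an open interval and $V$ is an open ball in $E_{n-1}$. Take $V$ so small that every $\Theta(\cdot,v)|_J$ is an $r$-copy of $\gamma$.

Choose $N$ distinct points $v\in V$. Enclose each segment $J\times\{v\}$ in the interior of a thin ellipsoid, and that in the interior of a slightly larger one. The larger ellipsoids can be taken disjoint and inside $J'\times V$. The images of the two ellipsoids are $D'$ and $C'$.

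By the second fact above, we can change $\Psi$ on a compact subset of $\operatorname{int}D$ to a diffeomorphism $\Psi'$ with $D'=\{\|\Psi'\|\le\rho/2\}$. We still have $g=\varphi(\|\Psi'\|)$.

Choose $\eta>0$ with $\{\|\Psi\|\le\rho+\eta\}\subset C$. Let $\zeta$ be smooth, equal to $1$ on $[0,\rho/2]$ and to $0$ on $[\rho+\eta,\infty)$, with $\zeta'<0$ in between. Then $g'=g-\varepsilon\zeta(\|\Psi'\|)$ has the required properties for small $\varepsilon>0$. ∎

Start from $(g_0,B(0,2),B(0,3))$. At *step* $i=1,2,\dots$, apply Lemma 4 and select one of its states as $(g_i,D_i,C_i)$. The functions $g_i$ converge with all derivatives to a function $h$, and

$$h=g_i\quad\text{outside }C_i. \tag{4.1}$$

Hence every stationary point of $h$ lies in $\bigcap C_i=\bigcap D_i$. Such a point minimizes every $g_i$, and therefore $h$. The changes in value and gradient total at most $\frac12$, so $h\in\mathcal H$.

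If $u^j\notin C_j$ for all $j\le i$, then by (4.1) the first $i$ answers are determined by the first $i$ steps.

**4.2. The factor $n$.**

**Theorem 3.** *There is an absolute constant $c>0$ such that every successful method satisfies*

$$\sup_{h\in\mathcal H}\mathbf E\,\ell(\{x^i\})\ge cn.$$

*Proof.* The length is almost surely at least $1$, so we may assume $n\ge600$. Let $s=\lfloor n/300\rfloor$.

There is a set $A_0$ of $2^s$ unit vectors whose mutual scalar products have modulus at most $0.1$. Indeed, for independent random vectors with coordinates $\pm n^{-1/2}$, Hoeffding's inequality bounds the probability of failure by $2^{2s}e^{-n/200}<1$.

For $A\subset A_0$, let $S(A)$ be the union of the segments joining points of $A$. Every point of such a segment has squared norm at least $0.45$. Points of two segments with no common end have scalar product at most $0.1$. Two such segments are therefore at distance at least $\sqrt{0.7}>0.8$.

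Apply Lemma 3 to the tree of chains $A_0\supset\dots\supset A_j$, $j\le s-1$, in which each set is half of the preceding one; a chain carries $S(A_j)$. Put $r=0.1$.

We construct $h$ at random, using times $0=T_0<\dots<T_{s-1}<T_s=\infty$ fixed below. (Random deletion is a standard source of lower bounds for on-line problems; cf. [17].) At the steps $T_j<i\le T_{j+1}$, use the path of the current chain $A_0\supset\dots\supset A_j$, take $N=2^{i+2}$, and select the state uniformly. After step $T_{j+1}$, draw $A_{j+1}$ uniformly among the halves of $A_j$. Restricting a copy gives a copy of the new path, so the construction can continue.

Let $G_i$ be the event that $u^l\notin C_l$ for all $l\le i$. This event is determined by the seed and the first $i$ steps. On $G_i$, so are $x^1,\dots,x^i$ and $u^{i+1}$. The candidates for $C_{i+1}$ are disjoint, and hence

$$\mathbf P\Bigl(\bigcap_iG_i\Bigr)\ge1-\sum_{i\ge1}2^{-i-2}=\tfrac34. \tag{4.2}$$

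Let $\tau_j$ be the first $i>T_j$ with $x^i\in N_{2r}(S(A_j))$. All stationary points lie in $N_r(S(A_j))$, so $\tau_j$ is almost surely finite. Also $\tau_j\le\tau_{j+1}$.

Given $T_0,\dots,T_j$, consider first the construction with no further halving. By (4.2) there is a finite $T_{j+1}$ for which

$$F_j=G_{T_{j+1}}\cap\{\tau_j\le T_{j+1}\}$$

has probability at least $\frac12$. This event does not depend on later steps, so its probability is the same in the actual construction. This fixes the times.

On $F_j$, the point $x^{\tau_j}$ is determined before $A_{j+1}$ is drawn, and it lies within $2r$ of a segment with ends in $A_j$. If $|A_j|=2b\ge4$, both ends are deleted with probability $(b-1)/(4b-2)\ge\frac16$. In that case

$$\|x^{\tau_{j+1}}-x^{\tau_j}\|\ge0.8-4r=0.4.$$

Summing over $j=0,\dots,s-2$, the length has mean at least $(s-1)/30\ge n/27000$ with respect to the seed and $h$. Fubini's theorem completes the proof. ∎

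**4.3. Deterministic methods.** For $p\ge1$, the *$p$-variation* of a sequence is

$$V_p=\sup_{k_0<k_1<\cdots}\Bigl(\sum_j\|x^{k_{j+1}}-x^{k_j}\|^p\Bigr)^{1/p}.$$

In particular $V_1=\ell$.

**Theorem 4.** a) *Let $n\ge3$. For every successful deterministic method there is an $h\in\mathcal H$ on which $V_p=\infty$ for all $1\le p<n-1$. In particular the length is infinite. This remains true if each trial reveals $h$ and its derivatives on a whole straight line.*

b) *For $n\ge2$ there is a deterministic method whose iterates, for every $h\in\mathcal H$, converge to a stationary point with $V_{n-1}<\infty$.*

*Proof.* a) We first describe an evasion strategy on a grid, of the kind used in graph searching [18].

Place the regular grid graph with $m^n$ vertices in a cube, and denote its edge length by $2r$. Let $M$ be the greatest integer with $n5^nM<m^{n-1}/2$.

Join each ordered pair of vertices by the route that adjusts the coordinates one after another. A given vertex lies on at most $nm^{n+1}$ of these $m^{2n}$ routes. Deleting at most $5^nM$ vertices therefore blocks fewer than half of the routes. It follows that some component of the remaining graph contains more than half of all the vertices.

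For a sequence $\sigma$ of at most $M$ sets, each of at most $5^n$ vertices, let $S_\sigma$ be this component, with its edges, after the sets are deleted. The set $S_\sigma$ can only decrease when $\sigma$ is extended, so Lemma 3 supplies paths $\gamma_\sigma$.

For $x\in E_n$, let $Y(x)$ be the set of vertices within distance $4r$ of $x$. It has at most $5^n$ elements. Every edge with both ends outside $Y(x)$ is at distance greater than $3r$ from $x$.

We construct $h$ in phases $l=1,2,\dots$. At the start of phase $l$, take a cube in the interior of the current disc. Since $M$ has order $m^{n-1}$ and $r$ has order $1/m$, we can choose $m$ so that

$$r<1,\qquad (M-1)\,r^{\,n-1-1/l}\ge l. \tag{4.3}$$

Begin with the empty sequence $\sigma$ and a copy of $\gamma_\sigma$ inside the disc.

At step $i$ the method names a trial line; a trial point is treated as any line through it. The translations that make the current copy meet the line form a null set, because $n\ge3$. So we may move the copy slightly off the line. Apply Lemma 4 with $N=1$ and with $O$ disjoint from the line, and answer according to $g_i$. By (4.1), these answers are correct for the final $h$.

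If the resulting iterate $x^i$ lies in $N_{2r}(S_\sigma)$, *mark* it and append $Y(x^i)$ to $\sigma$. The phase ends after $M$ marks.

Every phase ends. Otherwise $\sigma$ is eventually constant. All stationary points of the resulting $h\in\mathcal H$ then lie in $N_r(S_\sigma)$, while all late iterates avoid $N_{2r}(S_\sigma)$. This contradicts success.

A marked iterate is at distance greater than $3r$ from all later sets $S_\sigma$ of its phase. Hence the $M$ marked iterates of a phase have mutual distances greater than $r$. For $p<n-1$, (4.3) gives $V_p^p\ge l$ for all large $l$.

b) We use the idea of trapping by cuts [16]. In phase $j$ we have a cube $Q_j$ and a point $a^j\in Q_j$ with $h(a^j)<\min_{\partial Q_j}h$. Initially $Q_0=[-5,5]^n$ and $a^0=x^0$.

Let $\Sigma$ be the union of the boundaries of the $2^n$ half-size subcubes of $Q_j$. An $(n-1)$-cube is the image of an interval under a Hölder map of exponent $1/(n-1)$ [21]. Joining such maps gives a surjection $\pi:[0,1]\to\Sigma$ with

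$$\|\pi(t)-\pi(t')\|\le C_n2^{-j}|t-t'|^{1/(n-1)}.$$

Sample $Q_j$ densely, beginning with $a^j$, and let $t_k$ be the least value found. Let $X_k$ consist of the $x\in Q_j$ with $h(q)-t_k\le\|x-q\|$ for all points $q$ sampled so far in this phase. As in Lemma 2, these sets decrease, contain $\{x\in Q_j\mid h(x)\le t_k\}$, and intersect in the set of minimizers of $h$ on $Q_j$.

As long as $X_k$ meets $\Sigma$, output $\pi(\theta_k)$, where $\theta_k=\min\pi^{-1}(X_k)$. The $\theta_k$ are non-decreasing, so the $(n-1)$-variation within the phase is at most $C_n2^{-j}$.

If the phase never ends, the iterates converge to a minimizer on $Q_j$. It is interior and hence stationary.

If $X_k$ misses $\Sigma$, then $h>t_k$ on $\Sigma$. Take the best sample point as $a^{j+1}$ and the subcube containing it as $Q_{j+1}$. If there are infinitely many phases, the cubes shrink to a point. It is stationary because each cube contains a stationary point.

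The jumps between phases also decrease geometrically, so Minkowski's inequality gives $V_{n-1}<\infty$. ∎

**Remark 4.** Trials along lines include the exact line searches of [1]. Thus no deterministic choice of directions and steps, based on the information collected, can give those methods finite length on all smooth systems with $n\ge3$.

**4.4. Feasibility of the iterates.**

**Theorem 5.** *No method in the sense of Section 4.1 has the following property: for every $C^\infty$ system in $E_2$ and every $x^0\in\Omega$ with bounded $\Omega_\varrho$, the iterates almost surely lie in $\Omega$ and converge to an A-stationary point.*

*Proof.* Suppose there is such a method. Write $x=(\xi,\eta)$, and take

$$p_1=\xi+10,\qquad p_2=4+\eta,\qquad p_3=4-\eta,\qquad x^0=(1,2).$$

We construct one further function $f$ at random.

Put $J_0=[0,1]$ and $C_0=\mathbb R$. At step $i$, select $C_i$ uniformly among $2^{i+2}$ disjoint closed intervals of equal positive length in $\operatorname{int}J_{i-1}$. Let $J_i$ be the middle half of $C_i$. These intervals shrink to a point $\xi_*$.

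Each step has a *target* $+2$ or $-2$. The target is initially $+2$ and changes sign after the steps $T_1<T_2<\cdots$ fixed below. Define a smooth function $\gamma:(\xi_*,\infty)\to[-2,2]$ as follows. It equals $2$ on $[1,\infty)$. Step $i$ extends it to $[\max J_i,\max J_{i-1}]$, so that it is constant near both ends and equals the current target at the left end. If the target has not changed, the extension is constant.

Put $\psi=1-(\eta-\gamma(\xi))^2$ for $\xi>\xi_*$, and $\psi=-1$ for $\xi\le\xi_*$. Let $\rho_i:\mathbb R\to[0,1]$ be smooth and positive exactly on $\operatorname{int}C_{i-1}\setminus J_i$. The function $\rho_i(\xi)\psi$ is smooth and is determined by the first $i$ steps.

Choose $0<\varepsilon_i\le2^{-i}$ so that $\varepsilon_i\rho_i\psi$ has $C^i$-norm at most $2^{-i}$ on $[-i,i]^2$. Then

$$f=\sum_i\varepsilon_i\rho_i\psi=\omega(\xi)\,\psi$$

is smooth, with $0\le\omega\le1$ and $\omega$ vanishing only at $\xi_*$. For $\xi\notin C_i$, the function $f$ is determined by the first $i$ steps. Moreover,

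$$\Omega=\bigl(\{\xi_*\}\times[-4,4]\bigr)\cup\{\xi>\xi_*,\ |\eta-\gamma(\xi)|\le1\}.$$

On $\Omega$ we have $\alpha=\xi+10$, so $\Omega_\varrho$ is bounded. At a point of $\Omega$ with $\xi>\xi_*$, the vector $(-1,\,-\gamma'(\xi)-\eta+\gamma(\xi))$ is an A-direction. Hence every A-stationary point has abscissa $\xi_*$.

Let $G_i$ be the event that the abscissa of $u^l$ lies outside $C_l$ for all $l\le i$, and put $G=\bigcap G_i$. As in (4.2), $\mathbf P(G)\ge\frac34$. On $G_i$, the iterate $x^i$ is determined by the seed and the first $i$ steps, while the conditional law of $\xi_*$ has no atoms. So, almost surely on $G$, no iterate has abscissa $\xi_*$.

Put $T_0=0$. Given $T_1,\dots,T_j$, let $b$ be the target after step $T_j$, and suppose for the moment that it never changes again. Then $\gamma=b$ near $\xi_*$. By the assumed property, almost surely on $G$ all late iterates satisfy $|\eta-b|\le1$.

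We can therefore choose $T_{j+1}$ so that the following event has probability at most $2^{-j}$: $G_{T_{j+1}}$ holds, but no $x^i$ with $T_j<i\le T_{j+1}$ satisfies $|\eta-b|\le1$. This event does not depend on later steps.

By the Borel–Cantelli lemma, almost surely on $G$ the iterates have $\eta\ge1$ infinitely often and $\eta\le-1$ infinitely often. By Fubini's theorem, there is a fixed system on which they diverge with positive probability, a contradiction. ∎

**4.5. Conclusion.** Under the hypotheses of [1], a stationary cluster point can be replaced by the stationary limit of a sequence of finite length. Relaxation can always be retained for problem B, and under (R) for problem A.

We claim no practical efficiency. The bounds concern the iterates, not the dense sequence of trial points, and the moves need not follow A- or B-directions. Theorems 3 and 5 are proved for pointwise evaluations only.

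## Summary

Two randomized global methods are given for the minimax problems associated with a continuously differentiable system having a bounded level set. Their iterates have finite expected length and converge almost surely to a stationary point, with no Łojasiewicz inequality or convexity assumed. For the unconstrained problem the method is a relaxation, and its limit is a Chebyshev solution. For the constrained problem, feasible relaxation to a minimizer is obtained under a regularity condition.

Given a radius $R$ enclosing the level set and a gradient bound, the expected length is at most $42nR$. The order $n$ is optimal for methods using pointwise evaluations. For $n\ge3$, deterministic methods using point or line evaluations cannot guarantee both a stationary cluster point and finite length; on the test class, the least variation exponent they can guarantee is $n-1$.
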